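# Instance-Level Label Noise: Tight Impacts With and Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much generalization error a model must incur when it memorizes the noisy labels of an instance seen $l$ times among $n$ samples. Liu (2021) gave a lower bound of order $(l/n)^2w$ times the noise rate, where $w$ is the prior weight of frequencies near $l/n$. We improve this to $(l/n)w^{1/l}$ and prove that the new rate is optimal up to an absolute constant. Our bound holds with high probability for the exact conditional error, so it does not rely on the recently disproved decomposition behind the earlier result. We then remove the prior. For arbitrary distributions, arbitrary noise and $l\ge2$, the optimal rate for one instance is $(l/n)^{l/(l-1)}$. For all instances seen at least $l$ times together, we give a finite-sample curve that bounds the expected error from below in terms of the expected fraction of corrupted labels. Every uniform distribution attains it.

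## 1 Introduction

A network that fits every training label also fits the wrong ones (Zhang et al., 2017). The damage depends on where those labels fall, since a mistake on a common instance recurs more often at test time. Liu (2021) quantified this *disparate impact* in the long-tail model of Feldman (2020). Theorems 1, 4 and 6 of that paper bound the cost of memorizing an instance $x$ seen $l$ times by

$$
\Omega\Big(\frac{l^2}{n^2}\cdot(\text{prior weight near } l/n)\cdot(\text{noise rate at }x)\Big). \tag{1}
$$

This leaves three gaps. First, (1) comes with no matching upper bound. Second, the weight belongs to an unobserved prior and can be zero. Third, (1) bounds a surrogate whose link to the true error is Feldman's Theorem 2.3, and Assylbekov & Takhanov (2026) have disproved that theorem.

We address all three:

- We replace $(l/n)^2w$ by $(l/n)w^{1/l}$, both for the surrogate and for the exact conditional error (Theorems 3 & 4).
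- We show that this rate is optimal, and that the exceptional datasets in Theorem 4 cannot be avoided (Theorems 5 & 6).
- We give matching bounds that need neither a prior nor a noise model (Theorems 7 & 8), and a sharp curve for the total impact on repeated instances (Theorem 9).

The proofs are collected in the Appendix.

### 1.1 Related works

**Memorization and the long tail.** Feldman (2020) introduced the importance weights $\tau_l$ and proved $\tau_1=\Omega(w/n)$, so the lower bound of Theorem 3 is known for $l=1$. Besides (1), Liu (2021, Theorem 5) gave a bound of order $(l/n)\,1.1^{-l}w$ for $l\ge2$. We know of no later improvement to these rates.

Assylbekov & Takhanov (2026) showed that the correct coefficient is the posterior frequency given the whole dataset. On a three-point domain, they showed that it can be exponentially smaller than $\tau_1$. They do not bound it for long-tailed priors. We adopt their coefficient and bound it directly, without comparing it to $\tau_l$.

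**Frequency estimation.** The total mass of the instances seen $l$ times has been studied since Good (1953); see McAllester & Schapire (2000), Ben-Hamou et al. (2017) and Decrouez et al. (2018). Instance-dependent noise can single out the lightest of those instances, so Section 4 must control all subsets at once. That an individual frequency is close to $l/n$ when $l\gg\log n$ is a standard consequence of Chernoff bounds.

**Tools.** Lemma 1 is a binomial counterpart of an inequality of Jiang & Zhang (2009), which controls a Gaussian posterior mean through the marginal density. Shen & Wu (2022) use related Poisson bounds. Theorem 7 uses inverse-probability weighting (Horvitz & Thompson, 1952), and its exponent is that of the $l$-fold birthday problem (Klamkin & Newman, 1967). Theorem 9 uses the convex ordering of averages of exchangeable variables (Marshall & Proschan, 1965).

### 1.2 Overview of the main results: Tight impacts of label noise

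The first result stays within Liu's model.

**Theorem 1 (Tight Impacts, Informal).** *With high probability, memorizing the noisy labels of any instance $x$ seen $l$ times costs*

$$
\Omega\Big(\frac ln\cdot(\text{prior weight near }l/n)^{1/l}\cdot(\text{noise rate at }x)\Big).
$$

*The dependence on $l$, $n$ and the weight is optimal.*

The second holds for every data distribution.

**Theorem 2 (Prior-Free Impacts, Informal).** *Let $l\ge2$. At any fixed confidence level, the cost is $\Omega\big((l/n)^{l/(l-1)}\cdot(\text{noise rate at }x)\big)$, and this is optimal. If on average $\eta n$ corrupted labels fall on instances seen at least $l$ times, their expected total cost is at least $\Psi_l(\eta)$. Here $\Psi_l$ is the Lorenz curve of the $\mathrm{Beta}(l-1,n-l+1)$ law, and uniform distributions attain it.*

## 2 Formulation

We use the model of Feldman (2020) and Liu (2021). The domain $X$ has $N\ge2$ points. The prior is a list $\pi=(\pi_1,\dots,\pi_N)$ of positive numbers with sum one and maximum $\pi_{\max}$. Data are generated in three steps:

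- Each $x\in X$ independently receives a uniformly chosen entry $p_x$ of the list.
- We set $Z=\sum_xp_x$ and $D(x)=p_x/Z$.
- A labeling function $f:X\to Y$ is drawn independently of $D$. The clean dataset is $S=((x_i,f(x_i)))_{i\le n}$, with the $x_i$ drawn independently from $D$.

**$l$-appearance instances.** Let $n_x$ be the number of occurrences of $x$ in $S$, and let $X_{S=l}=\{x:n_x=l\}$.

**Weights.** With $J_l=[\frac{l}{3n},\frac{4l}{3n}]$, define

$$
w_l=\sum_j\pi_j\mathbf 1(\pi_j\in J_l),\qquad 
\bar w_l=\mathbb E\sum_xD(x)\mathbf 1(D(x)\in J_l).
$$

Liu's proofs use the weight before normalization, while the main text there describes it after normalization. We treat both versions. For $l\ge2$, $J_l$ contains Liu's interval $[\frac23\frac{l-1}{n-1},\frac43\frac ln]$, so our lower bounds also hold with that interval.

### 2.1 Noisy labels

Each label of $x$ passes independently through a fixed transition matrix $T(x)$, giving the noisy dataset $S'$. The learner outputs $h\sim\mathcal A(S')$. Write

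$$
r_x=\mathbb P_{h\sim\mathcal A(S')}[h(x)\ne f(x)],
$$

and let $\hat\rho(x)$ be the fraction of the $n_x$ labels of $x$ that are corrupted.

**Definition 1 (Liu, 2021).** The learner *memorizes* the noisy labels of $x$ if the law of $h(x)$ is their empirical distribution. In that case $r_x=\hat\rho(x)$.

## 3 Tight Impacts of Memorizing Noisy Labels

### 3.1 Generalization error

Given $S$, the distribution $D$ is independent of $(f,S',h)$. The expected error given $(S,S',f)$ is therefore exactly

$$
\sum_xq_x(S)\,r_x,\qquad\text{where } q_x(S)=\mathbb E[D(x)\mid S].
$$

Correcting the prediction at an observed $x$ lowers this error by

$$
\mathsf{err}^+(x\mid S):=q_x(S)\,r_x,
$$

which we call the **exact individual excessive error**. Liu's surrogate is $\tau_lr_x$, where

$$
\tau_l=\frac{\mathbb E[D(x)^{l+1}(1-D(x))^{n-l}]}{\mathbb E[D(x)^l(1-D(x))^{n-l}]}
=\mathbb E[q_x(S)\mid n_x=l].
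$$

As Assylbekov & Takhanov point out, $\tau_l$ is only an average of the exact coefficients. We bound the two quantities separately.

### 3.2 Importance of an $l$-appearance instance

Liu estimates the numerator and denominator of $\tau_l$ one at a time. The following inequality handles them together. Let $g(\alpha)=\alpha^l(1-\alpha)^{n-l}$, where $1\le l\le n$.

**Lemma 1.** *Take finitely many $\alpha_j\in(0,1)$ and $\mu_j>0$ with $\sum_j\mu_j\le1$. Put*

$$
G=\sum_j\mu_jg(\alpha_j),\qquad \theta=\frac{G}{\sum_j\mu_jg(\alpha_j)/\alpha_j}.
$$

*Then $g(\theta)\ge G$. In particular, $\theta\ge G^{1/l}$.*

**Theorem 3.** *Let $1\le l\le n$.*

*(a) If $\pi_{\max}\le1/20$, then $\tau_l\ge0.03\,\frac ln\,w_l^{1/l}$.*

*(b) If $l\le n/2$, then $\tau_l\ge0.2\,\frac ln\,\bar w_l^{1/l}$ for every prior.*

*In either case, if the weight $w$ in question is positive, then $\tau_l\le(16l+4\ln(1/w))/n$.*

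Thus $\tau_l=\Theta(l/n)$ as soon as $l\ge\ln(1/w)$.

For comparison, Liu's Theorem 4 gives $0.4\frac{l(l-1)}{n(n-1)}$ times the weight. In case (a), Liu's weight vanishes unless $0.4\frac{l-1}{n-1}\le0.03$. In case (b), we have $0.4\frac{l-1}{n-1}\le0.2$. So Theorem 3 is at least as strong in both cases, constants included. The gain can be large:

- For constant weight and $l=n^{2/3}$, the bound rises from order $n^{-2/3}$ to $n^{-1/3}$.
- For $l\ge2$, the gain over the better of Liu's Theorems 4 and 5 is at least of order $\min\{n/l,\,1.1^l\}\cdot w^{-(1-1/l)}$.

### 3.3 Impacts on the exact error

Our main theorem gives the same rate for the exact error, for all instances at once.

**Theorem 4.** *Let $\pi_{\max}\le1/20$. For every dataset $S$, every $l\ge1$ and every $x\in X_{S=l}$,*

$$
q_x(S)\ge\frac18\cdot\frac ln\cdot w_l^{1/l}\cdot\mathbb P[0.55\le Z\le1.5\mid S]. \tag{2}
$$

*With probability at least $1-3e^{-1/(10\pi_{\max})}$ over $S$, the last factor is at least $1/4$. On this event, for every $l$ and every $x\in X_{S=l}$ whose noisy labels are memorized,*

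$$
\mathsf{err}^+(x\mid S)\ge0.03\cdot\frac ln\cdot w_l^{1/l}\cdot\hat\rho(x).
$$

The theorem also measures the value of a treatment such as loss correction or peer loss. On the same event, lowering $r_x$ by $\Delta$ gains at least $0.03(l/n)w_l^{1/l}\Delta$. Liu's Corollaries 1 and 2 use the factor $(l/n)^2w_l$ at this step.

### 3.4 Optimality

**The rate cannot be improved, even on a single dataset.**

**Theorem 5.** *Let $l/n\le1/20$, and let $w\le1/4$ be a positive integer multiple of $l/n$. There is a prior with $\pi_{\max}=l/n$, $w_l\ge w$ and $\bar w_l\ge w/2$ such that*

$$
q_x(S)\le5\,\frac ln\,w^{1/l}\qquad\text{for every }S\text{ and every }x\in X_{S=l}.
$$

*The same upper bound holds for $\tau_l$.*

A positive $w_l$ is at least $l/(3n)$, so these values of $w$ cover its whole range up to constant factors.

**Some datasets must be excluded.** The exponent in the failure probability of Theorem 4 is optimal up to a constant factor.

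**Theorem 6.** *Fix integers $l\ge2$ and $c\ge3$, and let $n\to\infty$ through multiples of $l$. There are priors with $\pi_{\max}\sim l/n$ and $w_l\to1$ under which, with probability at least $e^{-(1+o(1))/\pi_{\max}}$, some $x\in X_{S=l}$ has $q_x(S)\le2n^{-c}$.*

In these priors the list weight of Liu's narrower interval also tends to one. Hence (1) is false if it is read as a bound on the exact error for every dataset.

## 4 How Much Impact Remains Without a Prior?

In this section $D$ is any fixed or random distribution on a finite domain. The labels may be corrupted by an adversary who sees $D$ and $S$. For $r\in[0,1]^X$, define

$$
\mathsf{err}_l(r)=\sum_{x\in X_{S=l}}D(x)r_x,\qquad 
\eta_l(r)=\frac ln\sum_{x\in X_{S=l}}r_x .
$$

For any learner, these are the contributions of $X_{S=l}$ to the test error and to the clean training error. For a memorizing learner, $n\eta_l(r)$ is the number of corrupted labels on $X_{S=l}$.

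No positive prior-free bound exists for $l=1$, as a uniform distribution on a huge domain shows. We therefore take $l\ge2$.

### 4.1 Instances with exactly $l$ appearances

**Two appearances already force a cost, whatever the distribution.**

**Theorem 7.** *Let $2\le l<n$ and $0<\delta<1$. With probability at least $1-\delta$, every $r\in[0,1]^X$ with $\eta=\eta_l(r)>0$ satisfies*

$$
\mathsf{err}_l(r)\ge e^{-1}\,\delta^{1/(l-1)}\,\eta^{l/(l-1)} \tag{3}
$$

*and*

$$
1-\sqrt{2\kappa}\ \le\ \frac{l(n-1)}{n(l-1)}\cdot\frac{\mathsf{err}_l(r)}{\eta}\ \le\ 1+\sqrt{2\kappa}+\kappa,
\qquad \kappa=\frac{\ln(1/(\delta\eta))}{l-1}. \tag{4}
$$

*The same statement holds with $q_x(S)$ in place of $D(x)$.*

To isolate one instance, take $r$ to be its indicator. Write $t_*=\delta^{1/(l-1)}(l/n)^{l/(l-1)}$.

**Corollary 1.** *With probability at least $1-\delta$, memorizing the noisy labels of any $x\in X_{S=l}$ costs $D(x)\hat\rho(x)\ge e^{-1}t_*\hat\rho(x)$.*

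If $t_*>l/(8n)$, then $\kappa<\ln8$ for a single instance, and (4) gives a matching upper bound of order $l/n$. The next theorem covers the other case.

**Theorem 8.** *Let $2\le l\le n/2$ and $t_*\le l/(8n)$. There is a uniform distribution under which, with probability at least $\delta/2$, some $x\in X_{S=l}$ has $D(x)\le4t_*$.*

For fixed $\delta$, the optimal prior-free rate is thus $n^{-2}$ at $l=2$ and $n^{-3/2}$ at $l=3$. It reaches order $l/n$ exactly when $l=\Omega(\log n)$.

### 4.2 All instances with at least $l$ appearances

**The total impact has a sharp lower bound at every sample size.** Let $\mathsf{err}_{\ge l}=\sum_{k\ge l}\mathsf{err}_k$ and $\eta_{\ge l}=\sum_{k\ge l}\eta_k$. For $2\le l\le n$, define $\Psi_l:[0,1]\to[0,1]$ by

$$
\Psi_l\big(\mathbb P[\mathrm{Bin}(n-1,t)\ge l-1]\big)=\mathbb P[\mathrm{Bin}(n,t)\ge l],\qquad 0\le t\le1.
$$

**Theorem 9.** *Let $2\le l\le n$ and $0<\rho\le1$. Let $r$ be any random vector in $[0,1]^X$ with $\mathbb E[r_x\mid D,S]\le\rho$ for every observed $x$. Then*

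$$
\mathbb E\,\mathsf{err}_{\ge l}(r)\ \ge\ \rho\cdot\Psi_l\Big(\frac{\mathbb E\,\eta_{\ge l}(r)}{\rho}\Big). \tag{5}
$$

*Equality holds whenever $D$ is uniform, each label is corrupted with probability $\rho$, and the learner memorizes.*

*Moreover, fix $z\in(0,1]$ and $\varepsilon>0$. With probability at least $1-e^{-2n\varepsilon^2/l^2}$, every $r\in[0,1]^X$ with $\eta_{\ge l}(r)\ge z+\varepsilon$ has $\mathsf{err}_{\ge l}(r)\ge\Psi_l(z)$.*

For a memorizing learner, $\rho$ can be any upper bound on the noise rates. With $\rho=1$, the theorem covers every learner and every adversary. For fixed $l$, the points of equality become dense along the curve as $n\to\infty$.

**Lemma 2.** *For $0<z<1$,*

$$
\Psi_l(z)\ge\max\Big\{\frac{z^{l/(l-1)}}e,\ z-\sqrt{\frac{z(1-z)}{l-1}}\Big\},
\qquad \Psi_2(z)\ge z+(1-z)\ln(1-z).
$$

For example, suppose all noise rates are at most $40\%$, and on average $20\%$ of the training examples are corrupted copies of repeated instances. Then memorization has expected test error at least $0.4\,\Psi_2(1/2)>6.1\%$, for every $n$ and every distribution.

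## 5 Takeaways and Conclusion

The optimal lower bound on the impact of memorizing an $l$-appearance instance is of order $(l/n)w^{1/l}$ times its noise rate. Without a prior, the factor becomes $(l/n)^{l/(l-1)}$ for $l\ge2$.

**Frequent instances.** The impact grows linearly in $l$. Once $l\gg\log n$, each memorized wrong label costs $(1+o(1))/n$ with high probability, whichever frequent instance carries it.

**Long-tail instances.** Large disparities in the cost per label are confined to $l=O(\log n)$. Even there, a small prior weight reduces the guaranteed cost only through its $l$-th root.

These results concern the size of the impact and the value of correcting it. We have not revisited Liu's estimates of how often particular treatments succeed.

## References

Assylbekov, Z. and Takhanov, R. Posterior frequencies and the cost of not fitting: A correction to a memorization lower bound. arXiv:2610.20402, 2026.

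Ben-Hamou, A., Boucheron, S., and Ohannessian, M. I. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1), 2017.

Decrouez, G., Grabchak, M., and Paris, Q. Finite sample properties of the mean occupancy counts and probabilities. *Bernoulli*, 24(3), 2018.

Feldman, V. Does learning require memorization? A short tale about a long tail. *STOC*, 2020. arXiv:1906.05271.

Good, I. J. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37(4), 2009.

Klamkin, M. S. and Newman, D. J. Extensions of the birthday surprise. *Journal of Combinatorial Theory*, 3, 1967.

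Liu, Y. Understanding instance-level label noise: Disparate impacts and treatments. *ICML*, 2021. arXiv:2102.05336.

Marshall, A. W. and Proschan, F. An inequality for convex functions involving majorization. *Journal of Mathematical Analysis and Applications*, 12, 1965.

McAllester, D. and Schapire, R. E. On the convergence rate of Good–Turing estimators. *COLT*, 2000.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Shen, Y. and Wu, Y. Poisson empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? Preprint, 2022.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

# Appendix

## A Proofs

Throughout, $\beta=l/n$. In the model of Section 2, write $Z_x=Z-p_x$, which is independent of $p_x$. We have

$$
\mathbb EZ=1,\qquad \sum_x\mathbb Ep_x^2=\sum_j\pi_j^2\le\pi_{\max}.
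$$

If $\pi_{\max}\le1/20$, then $N\ge20$, $\mathbb EZ_x\in[0.95,1]$ and $\operatorname{Var}Z_x\le0.05$. Chebyshev's inequality then gives

$$
\mathbb P[0.5\le Z_x\le1.45]\ge1-\frac{0.05}{0.45^2}\ge\frac34. \tag{6}
$$

We also use the fact that $s\mapsto se^{-as}$ is log-concave, so its minimum on an interval of positive numbers is at an endpoint.

### Proof for Lemma 1

Let $\phi(\alpha)=\alpha/g(\alpha)$. Its logarithm $-(l-1)\ln\alpha-(n-l)\ln(1-\alpha)$ is convex, so $\phi$ is convex.

Put $H=\sum_j\mu_j/\phi(\alpha_j)$ and $\lambda_j=\mu_j/(H\phi(\alpha_j))$. The $\lambda_j$ sum to one, and $\sum_j\lambda_j\alpha_j=G/H=\theta$. By Jensen's inequality,

$$
\phi(\theta)\le\sum_j\lambda_j\phi(\alpha_j)=\frac{\sum_j\mu_j}{H}\le\frac1H .
$$

Hence $g(\theta)=\theta/\phi(\theta)\ge\theta H=G$. The last claim follows from $\theta^l\ge g(\theta)$. ∎

### Proof for Theorem 3

Apply Lemma 1 to the possible values $\alpha$ of $D(x)$, with masses $N\alpha\,\mathbb P[D(x)=\alpha]$. These sum to $N\,\mathbb ED(x)=1$, and $\theta=\tau_l$. Thus

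$$
\tau_l^{\,l}\ge g(\tau_l)\ge G=N\,\mathbb E[D(x)g(D(x))]. \tag{7}
$$

*Part (a).* Averaging over $p_x$ gives $G=\sum_j\mathbb E[\alpha_jg(\alpha_j)]$, where $\alpha_j=\pi_j/(\pi_j+Z_x)$. On the event in (6),

$$
\alpha_j\ge\tfrac23\pi_j,\qquad (1-\alpha_j)^{n-l}=(1+\pi_j/Z_x)^{-(n-l)}\ge e^{-2n\pi_j}.
$$

If $\pi_j=s\beta$ with $s\in[1/3,4/3]$, it follows that

$$
\alpha_jg(\alpha_j)\ge\tfrac23\pi_j\big(\tfrac23\beta se^{-2s}\big)^l\ge\tfrac23\pi_j(0.06\beta)^l .
$$

Therefore $G\ge\frac34\cdot\frac23\,w_l(0.06\beta)^l\ge w_l(0.03\beta)^l$, and (7) gives (a).

*Part (b).* Let $k=(1-\beta)/\beta\ge1$ and $s\in[1/3,4/3]$. We have $(1-\beta)^k=(1+1/k)^{-k}\ge1/e$. By Bernoulli's inequality,

$$
g(s\beta)^{1/l}=s\beta(1-\beta)^k\Big(1-\frac{s-1}k\Big)^k\ge\frac{\beta s(2-s)}e\ge\frac{5\beta}{9e}\ge0.2\beta .
$$

Hence $G\ge\bar w_l(0.2\beta)^l$, and (7) gives (b).

*Upper bound.* In case (a), $w_l>0$ forces $\beta\le3/20$. So in both cases $\beta\le1/2$ and $G\ge w(0.03\beta)^l$. With $u=\tau_l/\beta$, (7) yields

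$$
0.03\,w^{1/l}\le\frac{g(\tau_l)^{1/l}}\beta\le ue^{-(1-\beta)u}\le ue^{-u/2}\le\frac4e\,e^{-u/4}.
$$

Since $4/(0.03e)<e^4$, we obtain $u\le16+4\ln(1/w)/l$. ∎

### Proof for Theorem 4

Fix $S$ and $x\in X_{S=l}$. We may assume $w_l>0$, which forces $\beta\le3/20$ and so $n\ge7$.

Condition on $S$ and on all $p_{x'}$ with $x'\ne x$. Set $\alpha_j=\pi_j/(\pi_j+Z_x)$. The likelihood of the inputs is $Z^{-n}\prod_{x'\in X}p_{x'}^{n_{x'}}$. The posterior probability that $x$ received entry $j$ is therefore proportional to $\pi_j^l(\pi_j+Z_x)^{-n}$, and hence to $g(\alpha_j)$. So the conditional mean of $D(x)$ is

$$
\theta=\frac{\sum_j\alpha_jg(\alpha_j)}{\sum_jg(\alpha_j)}.
$$

This is the ratio in Lemma 1 for $\mu_j=Z_x\alpha_j=\pi_j(1-\alpha_j)$, and these masses sum to at most one. With $u_j=\pi_j/(\beta Z_x)$, the lemma gives

$$
\theta^l\ge\sum_j\pi_j\,(\beta u_j)^l(1+\beta u_j)^{-(n+1)}\ge\sum_j\pi_j\big(\beta u_je^{-8u_j/7}\big)^l .
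$$

Let $\mathcal E=\{0.55\le Z\le1.5\}$. This event implies $Z_x\in[1/2,3/2]$. For such $Z_x$ and $\pi_j\in J_l$, we have $u_j\in[2/9,8/3]$, and so $u_je^{-8u_j/7}\ge1/8$. Thus $\theta\ge\frac18\beta w_l^{1/l}\mathbf 1(\mathcal E)$. Taking the expectation given $S$ proves (2).

It remains to bound $\mathbb P[\mathcal E^c]$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives $\mathbb Ee^{-\lambda Z}\le e^{-\lambda+\lambda^2\pi_{\max}/2}$ for $\lambda\ge0$. Choosing $\lambda=0.45/\pi_{\max}$,

$$
\mathbb P[Z<0.55]\le e^{-0.45^2/(2\pi_{\max})}\le e^{-1/(10\pi_{\max})}.
$$

The summands of $Z$ and its variance are at most $\pi_{\max}$, so Bernstein's inequality gives

$$
\mathbb P[Z>1.5]\le\exp\Big(-\frac{1/4}{2(\pi_{\max}+\pi_{\max}/6)}\Big)\le e^{-1/(10\pi_{\max})}.
$$

By Markov's inequality, $\mathbb P[\mathcal E^c\mid S]>3/4$ with probability at most $\frac83e^{-1/(10\pi_{\max})}$. For all other $S$, (2) gives $q_x(S)\ge\frac1{32}\beta w_l^{1/l}$ for every $l$ and $x\in X_{S=l}$. Multiplying by $r_x=\hat\rho(x)$ finishes the proof. ∎

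### Proof for Theorem 5

Write $w=k\beta$, and set

$$
a=\beta\min\{1,2w^{1/l}\},\qquad M=\lceil(1-w)/a\rceil,\qquad\gamma=(1-w)/M\in[a/2,a].
$$

Let $\pi$ consist of $k$ *heavy* entries $\beta$ and $M$ *light* entries $\gamma$. Then $\pi_{\max}=\beta$ and $w_l\ge w$. Every entry is at least $\gamma$, so $Z\ge M\gamma\ge3/4$ and $D(x)\le\frac43p_x$ always.

Given that $x$ is heavy, (6) shows that $D(x)\in[\frac23\beta,\frac43\beta]$ with probability at least $3/4$. The expected number of heavy instances is $k$. Hence $\bar w_l\ge k\cdot\frac34\cdot\frac23\beta=w/2$.

If $2w^{1/l}\ge1$, then $q_x(S)\le\frac43\beta\le\frac83\beta w^{1/l}$.

Otherwise $\beta w^{1/l}\le\gamma\le2\beta w^{1/l}$. Given $S$ and the other entries $p_{x'}$, the posterior odds that $x\in X_{S=l}$ is heavy are

$$
\frac kM\Big(\frac\beta\gamma\Big)^l\Big(\frac{\gamma+Z_x}{\beta+Z_x}\Big)^n\le\frac w{1-w}\Big(\frac\beta\gamma\Big)^{l-1}\le\frac43w^{1/l}.
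$$

Therefore

$$
q_x(S)\le\tfrac43\big(\gamma+\tfrac43\beta w^{1/l}\big)\le\tfrac{40}9\beta w^{1/l}.
$$

Since $\tau_l$ is an average of such values, it obeys the same bound. ∎

### Proof for Theorem 6

Let $k=n/l$, $N=n^c$ and $d=n-l+1$. Take $k$ heavy entries $(1-\epsilon)/k$ and $N-k$ light entries $\epsilon/(N-k)$, with $0<\epsilon\le1/k$ chosen below. Then $\pi_{\max}\sim1/k$ and $w_l\to1$. Let $U$ be the set of heavy instances. It contains each point independently with probability $k/N$.

Fix an input sequence $\sigma$ in which $x$ appears $l$ times and $n-l$ other instances appear once. If $U=\emptyset$, then $D$ is uniform on $X$, so

$$
\mathbb P[\sigma,\ U=\emptyset]=(1-k/N)^NN^{-n}.
$$

If $U\ne\emptyset$, then $D$ tends to the uniform law on $U$ as $\epsilon\to0$. Under that law, $\sigma$ is possible only if $U$ contains its $d$ distinct instances, and it then has probability at most $d^{-n}$. Thus

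$$
\lim_{\epsilon\to0}\frac{\mathbb P[\sigma,\ U\ne\emptyset]}{\mathbb P[\sigma,\ U=\emptyset]}
\le\Big(1-\frac kN\Big)^{-N}\Big(\frac kd\Big)^d\Big(\frac Nd\Big)^{l-1}
=e^{k(1-l\ln l+o(1))}.
$$

Since $l\ln l>1$, the right side is below $1/(2N)$ for large $n$. Choose $\epsilon$ small enough that the ratio itself is at most $1/N$. For a dataset with inputs $\sigma$,

$$
q_x(S)\le\frac1N+\mathbb P[U\ne\emptyset\mid\sigma]\le\frac2N .
$$

By symmetry, the same $\epsilon$ works for every sequence of this type. There are at least $N(N-1)\cdots(N-d+1)=(1-o(1))N^d$ of them, because $d^2/N\to0$. Their total probability is at least

$$
(1-o(1))(1-k/N)^NN^{-(l-1)}=e^{-(1+o(1))k}.\qquad∎
$$

### Proof for Theorem 7

Define

$$
m(t)=\binom nlt^{l-1}(1-t)^{n-l},\qquad W=\sum_{x\in X_{S=l}}\frac1{m(D(x))}.
$$

Almost surely, every $x$ in the sum has $0<D(x)<1$. Since $\mathbb P[n_x=l\mid D]=D(x)\,m(D(x))$, we have $\mathbb EW\le1$. So $W\le1/\delta$ with probability at least $1-\delta$. We work on this event, which does not involve $r$.

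Put $R=\sum_{x\in X_{S=l}}r_x=\eta/\beta$ and $t=\mathsf{err}_l(r)/R$. The function $1/m$ is a positive multiple of the convex function $\phi$ from the proof of Lemma 1. By Jensen's inequality,

$$
\frac R{m(t)}\le\sum_{x\in X_{S=l}}\frac{r_x}{m(D(x))}\le\frac1\delta .
$$

Rearranging,

$$
\delta\eta\le\beta\,m(t)=\binom{n-1}{l-1}t^{l-1}(1-t)^{n-l}. \tag{8}
$$

The bound $l!\ge e(l/e)^l$ gives

$$
\binom{n-1}{l-1}\le\frac{n^{l-1}}{(l-1)!}\le(e/\beta)^{l-1}. \tag{9}
$$

Hence $t\ge(\beta/e)(\delta\eta)^{1/(l-1)}$. Multiplying by $R$ proves (3).

For (4), put $t_0=\frac{l-1}{n-1}$. The middle expression in (4) equals $u=t/t_0$. Since $\beta\,m(t_0)$ is a binomial probability, it is at most one. So (8) gives

$$
\delta\eta\le\frac{m(t)}{m(t_0)}=u^{l-1}\Big(1+\frac{t_0-t}{1-t_0}\Big)^{n-l}\le(ue^{1-u})^{l-1}.
$$

That is, $u-1-\ln u\le\kappa$. For $u\le1$, the left side is at least $(1-u)^2/2$, which gives the lower bound. For $u>1$, write $u=1+s+s^2/2$ with $s>0$. Then $\ln u\le s$, so $s^2/2\le\kappa$, which gives the upper bound.

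Finally, conditional Jensen gives $\sum_{x\in X_{S=l}}1/m(q_x(S))\le\mathbb E[W\mid S]$. This sum also has mean at most one, so the whole argument applies to $q_x(S)$. ∎

### Proof for Theorem 8

Let $D$ be uniform on $N=\lceil1/(4t_*)\rceil$ points, and put $t=1/N$. Since $4t_*\le\beta/2\le1/4$, we have $N\le\frac54\cdot\frac1{4t_*}$. Hence

$$
et_*\le3.2\,t_*\le t\le4t_*\le\beta/2 .
$$

Let $K=|X_{S=l}|$. We have $(1-t)^{n-l}\ge e^{-t(n-l)/(1-t)}\ge e^{-nt}\ge e^{-(l-1)}$ and $\binom nl\ge\beta^{-l}$. Therefore

$$
\mathbb EK=m(t)\ge\beta^{-l}(t/e)^{l-1}\ge\beta^{-l}t_*^{\,l-1}=\delta .
$$

For distinct $x,x'$, using $(1-t)^2\ge1-2t\ge1-\beta$,

$$
\frac{\mathbb P[n_x=n_{x'}=l]}{\mathbb P[n_x=l]^2}
=\frac{\binom{n-l}l}{\binom nl}\cdot\frac{(1-2t)^{n-2l}}{(1-t)^{2n-2l}}
\le\frac{(1-\beta)^l}{(1-t)^{2l}}\le1 .
$$

So $\mathbb EK^2\le\mathbb EK+(\mathbb EK)^2$. By Cauchy–Schwarz,

$$
\mathbb P[K>0]\ge\frac{(\mathbb EK)^2}{\mathbb EK^2}\ge\frac\delta{1+\delta}\ge\frac\delta2 .
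$$

Every instance has mass $t\le4t_*$, which proves the claim. ∎

### Proof for Theorem 9

For $2\le k\le n$, write

$$
a_k(t)=\mathbb P[\mathrm{Bin}(n-1,t)\ge k-1],\qquad b_k(t)=\mathbb P[\mathrm{Bin}(n,t)\ge k].
$$

*Step 1: a representation by spacings.* Let $\xi_1,\dots,\xi_n$ be the lengths of the intervals into which $n-1$ independent uniform points cut $[0,1]$. They are exchangeable with mean $1/n$. Put

$$
B_k=\xi_1+\dots+\xi_{k-1},\qquad V_k=\frac{nB_k}{k-1}.
$$

Then $B_k$ is the $(k-1)$-th smallest point. It has law $\mathrm{Beta}(k-1,n-k+1)$ and distribution function $a_k$. Also

$$
b_k'(t)=n\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k}=\frac{nt}{k-1}\,a_k'(t), \tag{10}
$$

so $b_k(t)=\mathbb E[V_k\mathbf 1(B_k\le t)]$. In particular, $\Psi_l$ is the Lorenz curve of $B_l$. For $s>0$ it follows that

$$
s\,a_k(t)-b_k(t)=\mathbb E[(s-V_k)\mathbf 1(B_k\le t)]\le\mathbb E(s-V_k)_+, \tag{11}
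$$

with equality when $s=nt/(k-1)$.

*Step 2: the smallest count is the worst.* Let $k\ge l$. Then $V_k$ is the average of $\frac n{l-1}\sum_{i\in I}\xi_i$ over all subsets $I\subseteq\{1,\dots,k-1\}$ of size $l-1$. Each of these variables is distributed as $V_l$. By convexity,

$$
\mathbb E(s-V_k)_+\le\mathbb E(s-V_l)_+=:\Lambda(s). \tag{12}
$$

*Step 3: all choices of $r$ at once.* Define

$$
\Gamma_s=\sum_{x:\,n_x\ge l}\Big(\frac{s\,n_x}n-D(x)\Big)_+ .
$$

Condition on $D$, and fix $x$ with $D(x)=t$. Let $k$ be the least integer $k\ge l$ with $sk/n>t$. If $k>n$, the term of $x$ vanishes. Otherwise it equals $(sn_x/n-t)\mathbf 1(n_x\ge k)$. Since $\mathbb E[n_x\mathbf 1(n_x\ge k)]=nt\,a_k(t)$, its mean is $t(sa_k(t)-b_k(t))$. By (11) and (12), this is at most $t\Lambda(s)$. Summing over $x$,

$$
\mathbb E[\Gamma_s\mid D]\le\Lambda(s). \tag{13}
$$

For $z\in(0,1]$, choose $s=n\,a_l^{-1}(z)/(l-1)$. The equality case of (11) gives

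$$
\Lambda(s)=sz-\Psi_l(z). \tag{14}
$$

*Step 4: the bound in expectation.* Put $z=\mathbb E\eta_{\ge l}(r)/\rho\in[0,1]$. The case $z=0$ is trivial. Otherwise take $s$ as in (14). Conditioning on $(D,S)$ and using $0\le\mathbb E[r_x\mid D,S]\le\rho$,

$$
s\rho z-\mathbb E\,\mathsf{err}_{\ge l}(r)
=\mathbb E\sum_{x:\,n_x\ge l}\Big(\frac{sn_x}n-D(x)\Big)r_x
\le\rho\,\mathbb E\Gamma_s\le\rho\big(sz-\Psi_l(z)\big).
$$

This is (5).

If $D$ is uniform on $N$ points and $\mathbb E[r_x\mid D,S]=\rho$ for every observed $x$, then $\mathbb E\eta_{\ge l}=\rho\,a_l(1/N)$ and $\mathbb E\,\mathsf{err}_{\ge l}=\rho\,b_l(1/N)$. So equality holds in (5).

*Step 5: the bound in probability.* Fix $z$, take $s$ as in (14), and condition on $D$. The contribution of $x$ to $\Gamma_s/s$ is a nondecreasing function of $n_x$ with increments at most $l/n$. Replacing one sample raises one count and lowers another, so it changes $\Gamma_s/s$ by at most $l/n$.

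McDiarmid's (1989) inequality states that a function of $n$ independent variables, changing by at most $b$ when one variable is replaced, exceeds its mean by $\varepsilon$ with probability at most $e^{-2\varepsilon^2/(nb^2)}$. Together with (13), it gives $\Gamma_s\le\Lambda(s)+s\varepsilon$ with probability at least $1-e^{-2n\varepsilon^2/l^2}$. On that event, every $r$ with $\eta_{\ge l}(r)\ge z+\varepsilon$ satisfies

$$
\mathsf{err}_{\ge l}(r)\ge s\,\eta_{\ge l}(r)-\Gamma_s\ge sz-\Lambda(s)=\Psi_l(z).\qquad∎
$$

### Proof for Lemma 2

Let $t=a_l^{-1}(z)$. A union bound and (9) give $z\le\binom{n-1}{l-1}t^{l-1}\le(et/\beta)^{l-1}$. By (10),

$$
\Psi_l'(z)=\frac{nt}{l-1}\ge\frac l{e(l-1)}\,z^{1/(l-1)}.
$$

Integrating from zero gives the first bound.

Next, $\mathbb EV_l=1$ and $\operatorname{Var}V_l=\frac{n-l+1}{(l-1)(n+1)}\le\frac1{l-1}$. By Cauchy–Schwarz,

$$
z-\Psi_l(z)=-\operatorname{Cov}\big(V_l,\mathbf 1(B_l\le t)\big)\le\sqrt{\frac{z(1-z)}{l-1}} .
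$$

Finally, for $l=2$ we have $1-z=(1-t)^{n-1}$ and

$$
\Psi_2(z)=1-(1-t)^n-nt(1-t)^{n-1}=z-(1-z)(n-1)t .
$$

Since $(n-1)t\le-\ln(1-z)$, the last bound follows. ∎
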